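# Global Convergence of Noisy Gradient Flows for Generalized Sliced Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flows of kernel distances are widely used to fit distributions to data, and noise is often injected to keep them out of local minima. Existing guarantees for noise injection assume an inequality along the unknown trajectory. In this paper, we prove guarantees without that assumption for Generalized Sliced Probability Metrics (GSPMs). We first show that the rate $\exp(-c\sum_i\beta_i^2)$ stated by Kolouri et al. (2020) for the population scheme with noise levels $\beta_i$ is false. We then show that the particle scheme reaches an empirical target from every initialization at the rate $\exp(-c\sum_i e^{-\Gamma/\beta_i^2})$, and that this dependence on the noise is optimal up to constants. The result covers all regular metric GSPMs on bounded domains, for generic data, and the sliced Cramér distance on $\mathbb R^d$. Finally, for each target in a dense class, we construct slices for which the population scheme converges from every initial law with finite second moment.

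## 1 Introduction

Many generative models move a cloud of particles so as to decrease its distance to a target distribution. Kolouri et al. (2020) introduced GSPMs, which compare distributions through one-dimensional slices, and showed that a family of them are maximum mean discrepancies (MMDs). Their main theorem concerns the noisy Euler scheme of Arbel et al. (2019). It states that, under regularity conditions on the slices alone,

$$\zeta(p_n,q)\le \zeta(p_0,q)\exp\Big(-2\lambda^2\eta(1-3\eta L)\sum_{i\le n}\beta_i^2\Big),\tag{1}$$

where $\zeta$ is the GSPM, $\eta$ is the step size, and $\lambda,L$ depend on the kernel.

The proof invokes Proposition 8 of Arbel et al. (2019) but omits one of its hypotheses, namely that the noisy gradient dominates the loss at every iteration. Later analyses keep an assumption of this type, both for finitely many particles (Chen et al., 2025) and for adaptive kernels (Kang et al., 2026).

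Without noise, global convergence is known for the Coulomb kernel (Boufadène and Vialard, 2025; Chizat et al., 2026), and for the uniform target on a closed manifold with a spectrally compatible kernel (Lin and Rigollet, 2026). For smoother Sobolev kernels, Chizat et al. (2026) prove local convergence. For the energy distance, Rosenzweig et al. (2026) show that particles approach the critical set, which can contain saddles. Other global results change the dynamics, by adding Brownian motion (Chizat, 2022) or jumps (Desai et al., 2026).

In this paper, we keep the Gaussian noise injection and the fixed step size, and assume nothing about the trajectory. We show that (1) is false, and that a bound of the same form is true for the particle scheme used in practice. With constant noise, it gives exponential convergence to the global optimum, even in the Wasserstein distance.

Finally, we return to the population scheme, where an exponential rate is impossible in general. For suitable target-dependent slices that satisfy the original regularity conditions, we prove convergence from every initial law with finite second moment, including point masses.

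## 2 Preliminaries

All laws are on $\mathbb R^d$ and have finite second moments. The positive constants $c,C$ may change from line to line.

### 2.1 GSPM kernels

The GSPMs we consider are specified by slices $f_\theta:\mathbb R^d\to\mathbb R$, a probability measure $d\theta$, a smoothing function $\phi_\sigma$ and a linear operator $A$. The feature map $\Phi(x)=(A\phi_\sigma(\cdot-f_\theta(x)))_\theta\in L^2(d\theta;L^2)$ defines the kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, the distance and the witness function:

$$\zeta(p,q)=\Big\|\int\Phi\,d(p-q)\Big\|,\qquad w_p(x)=\int k(x,y)\,d(p-q)(y).$$

In particular, $\zeta^2(p,q)=\int w_p\,d(p-q)$.

We write (K) for the conditions of Kolouri et al.: $A$ is bounded and positive semi-definite, and $\nabla f_\theta$, $\phi_\sigma$, $\phi_\sigma'$ are bounded and Lipschitz, uniformly in $\theta$. We use only the following property, on which their proof also rests. It follows from (K) if $\phi'_\sigma,\phi''_\sigma\in L^2$, or if slices are compared on a bounded interval.

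**Condition 1.** $\Phi$ is differentiable, $\|D\Phi\|_{op}\le B$, and $D\Phi$ is $B'$-Lipschitz.

Under this condition, $\nabla w_p$ is bounded by $B\zeta(p,q)$ and is $B'\zeta(p,q)$-Lipschitz.

**Two examples.** Take $f_\theta(x)=\theta\cdot x$ with $\theta$ uniform on the sphere, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The choice $A=\mathrm{id}$ gives the sliced $\ell_2$ distance ($j=0$). The cumulative integral gives the sliced Cramér distance ($j=1$), where we subtract $\Phi(0)$ to make the features square integrable. Writing $\mathcal F$ for the Fourier transform,

$$\zeta_\sigma^2(p,q)=\frac1{2\pi}\iint|\mathcal F[p-q](t\theta)|^2\,e^{-\sigma^2t^2}\,t^{-2j}\,dt\,d\theta.\tag{2}$$

Both are metrics and satisfy Condition 1. For them we fix $B^2=\sigma^{2j-3}/d$.

### 2.2 The noisy Euler scheme

Let $U_n$ and $U_n^i$ be independent standard Gaussian vectors. The population scheme, written with the descent sign, is

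$$X_{n+1}=X_n-\eta\nabla w_{p_n}(X_n+\beta_nU_n),\qquad p_n=\mathrm{Law}(X_n).\tag{3}$$

The particle scheme is

$$X^i_{n+1}=\Pi\big(X^i_n-\eta\nabla w_{\hat p_n}(X^i_n+\beta_nU^i_n)\big),\qquad \hat p_n=\frac1N\sum_{i=1}^N\delta_{X_n^i},\tag{4}$$

where $\Pi$ is the projection onto a closed convex domain $\mathcal X$. For $\mathcal X=\mathbb R^d$, this is the particle update of Kolouri et al.

**Proposition 1.** *Let $\zeta$ be a metric satisfying Condition 1. If $p_0$ has bounded support and $q$ does not, then (3) satisfies $\sum_n\zeta(p_n,q)=\infty$ for every step size and every noise schedule.*

*Proof.* We have $|X_{n+1}-X_n|\le\eta B\zeta(p_n,q)$. If the series converged, $X_n$ would converge uniformly to a bounded variable. Its law $p_\infty$ would satisfy $\zeta(p_\infty,q)=0$, so $q$ would have bounded support. ∎

For constant noise and $\eta<1/(3L)$, the right side of (1) is summable. Hence (1) fails for every such metric, including the sliced $\ell_2$ distance. The existence and uniqueness part of the original theorem is unaffected.

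## 3 Particle Flows with Arbitrary Slices

In practice, the target is given by samples. In this section $q=\frac1N\sum_{i=1}^N\delta_{y_i}$ with $y_i\in\mathcal X$, and we use as many particles as samples.

**Condition 2.** $\zeta$ is a metric, and the $Nd$ vectors $\partial_l\Phi(y_i)$ are linearly independent.

In the two examples this holds whenever the $y_i$ are distinct, because $\sum_i(\omega\cdot h_i)e^{\mathrm i\omega\cdot y_i}\equiv0$ forces all $h_i=0$. For any metric satisfying Condition 1, it holds on an open dense set of data. Indeed, $(y_i)\mapsto\sum_i\Phi(y_i)$ is locally injective at distinct points, so by the constant rank theorem its rank cannot be deficient throughout an open set.

Our main result is stated in the Wasserstein distance $W_2$, which controls the GSPM through $\zeta\le BW_2$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $0<\eta\le B^{-2}$. There is $\beta_*>0$, which can be taken equal to $\sigma$ in the two examples, such that the following holds for (4), for every initial configuration in $\mathcal X^N$ and every nonincreasing schedule $0<\beta_n\le\beta_*$.*

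*(a) Suppose that $\mathcal X$ is bounded, or that $\mathcal X=\mathbb R^d$ and $\zeta$ is the sliced Cramér distance. Then, for all $n$,*

$$\mathbb E\,W_2(\hat p_n,q)\le C\,\zeta(\hat p_0,q)\exp\Big(-c\sum_{i<n}e^{-\Gamma/\beta_i^2}\Big).\tag{5}$$

*If the series diverges, then $W_2(\hat p_n,q)=O(e^{-cn})$ almost surely. The constants $c,\Gamma>0$ depend only on the kernel, $\mathcal X$, $q$ and $\eta$. The constant $C$ depends in addition on a bound for $\max_i|X_0^i|$.*

*(b) For arbitrary $\mathcal X$ and constant noise, almost surely either $\max_i|X_n^i|\to\infty$ or $W_2(\hat p_n,q)=O(e^{-cn})$.*

For example, consider the sliced Cramér scheme on $\mathbb R^d$ with $\eta\le\sigma d$ and constant $0<\beta\le\sigma$. It converges exponentially to any $N$ distinct points from any initialization. If these points are sampled from a density $q_*$, the limit has mean squared GSPM error $O(1/N)$ with respect to $q_*$.

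In the setting of (a), any schedule with $\beta_n\downarrow0$ and $\beta_n^2\log n\to\infty$ gives almost sure exponential convergence without knowledge of $\beta_*$ or $\Gamma$. The next result shows that the sum in (5) has the right form.

**Proposition 2.** *There are a GSPM satisfying (K), a target and an initialization covered by Theorem 1(a) such that, for each $0<\eta\le B^{-2}$ and all schedules bounded by $\beta_*$,*

$$\mathbb E\,\zeta(\hat p_n,q)\ge c\exp\Big(-C\sum_{i<n}e^{-c/\beta_i^2}\Big).$$

Thus $\sum_i\beta_i^2=\infty$ does not ensure convergence of the particle scheme.

The series in (5) resembles the cooling criterion of Hajek (1988). The principle that noise vanishing at global minimizers can first explore and then become trapped appears in Wojtowytsch (2023), under assumptions on how the noise spreads. In (4), the noise moves only the point at which the gradient is evaluated, so the available steps are restricted. Our key observation, Lemma 1, is that some evaluation points always move the configuration toward the target, whatever the kernel. The constants in (5) can be extremely poor for large $N$, and we claim no polynomial running time.

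## 4 Population Flows with Adapted Slices

We now consider (3) and a target density $q=e^{-V}$. A *tube* is a set $\{z\in\mathbb C^d:|\mathrm{Im}\,z|<r_0\}$ with $r_0>0$.

**Condition 3.** $\nabla V$ extends holomorphically to a tube, with bounded Jacobian, and $(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge c|x-y|^2-C$ on $\mathbb R^d$.

This covers every $q=\nu*\mathcal N(0,s^2I)$ with $\nu$ supported in a ball, say of radius $R$. Such targets are dense for $W_2$ and include all Gaussian kernel density estimates. To check the condition, write $s^2\nabla V(z)=z-M(z)$, where

$$M(z)=\frac{\int y\,e^{(z\cdot y-|y|^2/2)/s^2}\nu(dy)}{\int e^{(z\cdot y-|y|^2/2)/s^2}\nu(dy)}.$$

For $|\mathrm{Im}\,z|<s^2/R$ the phases lie in $[-1,1]$, so $|M|\le R/\cos1$. Cauchy's estimates bound the Jacobian on a smaller tube.

Let $P_t$ be the semigroup of $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,d\mathsf W_t$, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. Let $\vartheta=(\omega,\varphi)$, with $\omega$ standard Gaussian and $\varphi$ independent and uniform on $[0,2\pi]$. Put

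$$\psi_\vartheta(x)=e^{-|x|^2}\big(\cos(\omega\cdot x+\varphi)-c_\vartheta\big),$$

where $c_\vartheta\in[-1,1]$ makes $\int\psi_\vartheta\,dq=0$. With $a(t)=(1+t)/(2+t)$, define

$$k(x,y)=\int_0^\infty a(t)^2\,\mathbb E_\vartheta\big[P_t\psi_\vartheta(x)\,P_t\psi_\vartheta(y)\big]\,dt.\tag{6}$$

**Theorem 2.** *Under Condition 3, (6) is the kernel of a GSPM that is a metric and satisfies (K) and Condition 1. There is $\eta_0>0$, depending only on $q$, such that the following holds whenever $0<\eta\le\eta_0$, $\beta_0>0$ and $\beta_n=O(n^{-1/2})$.*

*(a) For every $p_0$ with finite second moment, (3) satisfies $\zeta(p_n,q)=O(1/\log n)$.*

*(b) If $p_0$ has bounded support or $\mathrm{KL}(p_0\|q)<\infty$, then $\zeta(p_n,q)=O(n^{-1/2}\log n)$ and $p_n\to q$ weakly.*

*(c) If $\mathrm{KL}(p_0\|q)<\infty$ and (4) is run on $\mathbb R^d$ from independent samples of $p_0$, then $\mathbb E\,\zeta^2(\hat p_n,q)\le C(n^{-1}+N^{-1})\log^2n$ for all $n\ge2$ and $N\ge1$.*

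Noise is necessary in (a) and (b), since without it a point mass remains a point mass.

Kernels built from the Langevin generator so that relative entropy decreases are due to Chewi et al. (2020), and were developed further for continuous-time particle flows by Teolis and de Hoop (2026). Lin and Rigollet (2026) also use entropy as a Lyapunov function. Our discrete entropy computation follows Korba et al. (2020), and its $N$-particle form follows Banerjee et al. (2025). What Theorem 2 adds is a bounded smooth kernel on $\mathbb R^d$ within the class (K), the treatment of injected noise, and singular initial laws.

## 5 Conclusion

We replaced the bound (1) by two guarantees that assume nothing about the trajectory. For particles and empirical targets, a bound of the same form holds for arbitrary regular slices, with the optimal form of dependence on the noise. For the population scheme, convergence holds for slices adapted to the target. We do not obtain population convergence for target-independent slices, and Theorem 1(b) does not exclude escape to infinity for bounded kernels.

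## Supplementary Material

Lemmas 1–3 are stated under the hypotheses of Theorem 1. For a configuration $\mathbf x=(x_1,\dots,x_N)$, put $\|\mathbf x\|^2=\frac1N\sum_i|x_i|^2$. Write $w$ and $\zeta$ for the witness and the GSPM of its empirical measure. Given evaluation points $\mathbf v$, set

$$x_i^+=\Pi(x_i-\eta\nabla w(v_i)),\qquad \delta=\mathbf x-\mathbf y,\qquad\delta^+=\mathbf x^+-\mathbf y.$$

Expectations refer to $\mathbf v=\mathbf x+\beta\mathbf U$.

**Lemma 1.** *For every $\mathbf x$ there is $\mathbf z$ with $\|\mathbf z-\mathbf x\|\le\|\delta\|$ such that, for all $\mathbf v$,*

$$\|\delta^+\|^2\le\|\delta\|^2-\eta\zeta^2+2\eta B'\zeta\,\|\delta\|\,\|\mathbf v-\mathbf z\|.\tag{7}$$

*Moreover, $\|\delta^+\|\le2\|\delta\|$.*

*Proof.* By the mean value theorem, there are $z_i\in[y_i,x_i]$ with

$$\zeta^2=\frac1N\sum_i\big(w(x_i)-w(y_i)\big)=\frac1N\sum_i\nabla w(z_i)\cdot\delta_i.$$

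The Lipschitz bound on $\nabla w$ gives

$$\frac1N\sum_i\nabla w(v_i)\cdot\delta_i\ge\zeta^2-B'\zeta\|\delta\|\|\mathbf v-\mathbf z\|.\tag{8}$$

The projection does not increase distances to $y_i$. Expanding the square and using $\eta^2|\nabla w|^2\le\eta^2B^2\zeta^2\le\eta\zeta^2$ proves (7). The last claim follows from $\eta B\zeta\le\eta B^2\|\delta\|\le\|\delta\|$. ∎

**Lemma 2.** *There are $r,\gamma,\beta_*>0$ and $\rho\in(0,1)$ such that, if $\|\delta\|\le r$ and $\beta\le\beta_*$, then*

$$\zeta\ge\gamma\|\delta\|,\qquad\mathbb E\|\delta^+\|^2\le(1-\rho)\|\delta\|^2.$$

*In the two examples, one can take $\beta_*=\sigma$.*

*Proof.* Taylor's formula gives $\zeta\ge\|\frac1N\sum_iD\Phi(y_i)\delta_i\|-\frac{B'}2\|\delta\|^2$. Condition 2 then yields the first claim for small $r$.

Next, $\mathbb E\|\mathbf v-\mathbf z\|\le r+\beta\sqrt d$. Choose $r$ and $\beta_*$ so that $4B'(r+\beta_*\sqrt d)\le\gamma$. The expectation of the last term in (7) is then at most $\eta\zeta^2/2$, so we can take $\rho=\eta\gamma^2/2$.

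In the examples, let $\beta\le\sigma$ and $s^2=\sigma^2+\beta^2/2$. By (2), $\mathbb E\nabla w(x+\beta U)$ is the witness gradient of $\zeta_s$. Since $2\sigma^2-s^2\ge\sigma^2/2$, Cauchy–Schwarz in Fourier space gives, for every unit vector $e$,

$$|e\cdot\nabla w|^2\le\frac{\zeta_s^2}{2\pi}\iint(e\cdot\theta)^2t^{2-2j}e^{-\sigma^2t^2/2}\,dt\,d\theta\le B^2\zeta_s^2.$$

Apply (8) to $\zeta_s$ with $\mathbf v=\mathbf x$. The same $B'$ is valid because $s\ge\sigma$. We obtain

$$\mathbb E\|\delta^+\|^2\le\|\delta\|^2-\eta\zeta_s^2+2\eta B'\zeta_s\|\delta\|^2.$$

The first claim, applied to $\zeta_{2\sigma}$, gives $\zeta\ge\zeta_s\ge\zeta_{2\sigma}\ge\gamma\|\delta\|$ for suitable $\gamma,r$. It remains to shrink $r$ so that $4B'r\le\gamma$. ∎

**Lemma 3.** *For the sliced Cramér distance on $\mathbb R^d$, there are $\lambda,b>0$ and $\rho'\in(0,1)$ such that $\Psi(\mathbf x)=e^{\lambda\|\mathbf x\|}$ satisfies $\mathbb E\Psi(\mathbf x^+)\le(1-\rho')\Psi(\mathbf x)+b$ for all $\beta\le\sigma$.*

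*Proof.* The squared Cramér distance on the line has kernel $-\frac12|t-t'|$. Smoothing and averaging over $\theta$ and the noise gives

$$\mathbb E\nabla w(v_i)=\frac{c_d}N\sum_l\big[\nabla H(x_i-y_l)-\nabla H(x_i-x_l)\big],$$

where $H(z)=\mathbb E|z+(2\sigma^2+\beta^2)^{1/2}U|$ and $c_d=\frac12\int|\theta_1|d\theta$.

The function $H$ is convex, even and 1-Lipschitz. Hence $z\cdot\nabla H(z)\ge H(z)-H(0)\ge|z|-C$, and each of the $N$ terms $x_i\cdot\nabla H(x_i-y_l)$ is at least $|x_i|-C$. Each term $x_i\cdot\nabla H(x_i-x_l)$ is at most $|x_i|$, and the one with $l=i$ vanishes. Therefore

$$x_i\cdot\mathbb E\nabla w(v_i)\ge c_d|x_i|/N-C.$$

Since $|\nabla w|\le2c_d$, we get $\mathbb E\|\mathbf x^+\|^2\le\|\mathbf x\|^2-c\|\mathbf x\|+C$. So the increment $\|\mathbf x^+\|-\|\mathbf x\|$ is bounded, and its mean is at most $-c$ outside a ball. The claim follows for small $\lambda$ from $e^t\le1+t+t^2$ on $[-1,1]$. ∎

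### Proof of Theorem 1

Let $\mathcal Y$ be the set of permutations of $\mathbf y$, so that $W_2(\hat p_n,q)=\mathrm{dist}(\mathbf x_n,\mathcal Y)$. Define

$$u(\mathbf x)=\min\{\mathrm{dist}(\mathbf x,\mathcal Y)^2,r^2\},\qquad u_n=u(\mathbf x_n),$$

and let $\mathbb E_n$ denote conditional expectation at time $n$. Applying Lemma 2 to the nearest permutation gives

$$\mathbb E_nu_{n+1}\le(1-\rho\mathbf 1_{\{u_n<r^2\}})\,u_n.\tag{9}$$

Thus $u_n$ is a nonnegative supermartingale and converges almost surely. So does $u_n\prod_{i<n}(1-\rho\mathbf 1_{\{u_i<r^2\}})^{-1}$. Consequently,

$$u_n\to0\ \text{ implies }\ u_n=O((1-\rho)^n)\quad\text{almost surely}.\tag{10}$$

**Contraction on bounded sets.** Fix $R>0$. We claim that there are $m,\Gamma$ such that, with $\pi_n=e^{-\Gamma/\beta_n^2}$,

$$\mathbb E_nu_{n+m}\le(1-\pi_{n+m})u_n\quad\text{whenever }\|\mathbf x_n-\mathbf y\|\le R.\tag{11}$$

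Since $\zeta$ is a metric, it is at least some $\varepsilon>0$ on the compact set $K=\{\|\delta\|\le R,\ u\ge r^2/4\}$. Suppose $\mathbf x\in K$ and $\|\mathbf v-\mathbf z\|\le\varepsilon/(4B'R)$. By (7), $\|\delta\|^2$ decreases by at least $\eta\varepsilon^2/2$.

This ball of evaluation points has a fixed volume, and its center is within $R$ of $\mathbf x$. Its Gaussian probability is therefore at least $e^{-C/\beta^2}$ for $\beta\le\beta_*$.

Take $m>2R^2/(\eta\varepsilon^2)$. There cannot be $m$ consecutive decreases of this size, and a decrease preserves $\|\delta\|\le R$. Hence the process reaches $\{u\le r^2/4\}$ within $m$ steps with probability at least $e^{-Cm/\beta_{n+m}^2}$. If $u_n=r^2$, optional stopping gives

$$\mathbb E_nu_{n+m}\le\big(1-\tfrac34e^{-Cm/\beta_{n+m}^2}\big)u_n.$$

If $u_n<r^2$, then (9) gives the factor $1-\rho$. Both imply (11) for large $\Gamma$.

**Part (b).** For constant noise, summing (11) gives

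$$\pi_0\sum_n\mathbb E\big[u_n\mathbf 1_{\{\|\mathbf x_n-\mathbf y\|\le R\}}\big]\le\sum_n(\mathbb Eu_n-\mathbb Eu_{n+m})\le mr^2.$$

If $\|\mathbf x_n\|\not\to\infty$, a ball of some integer radius $R$ is visited infinitely often. On this event the limit of $u_n$ is almost surely zero, and (10) applies.

**Part (a).** We use a weighted Lyapunov function, in the spirit of Hairer and Mattingly (2011). If $\mathcal X$ is bounded, take $\Psi=1$ and $R$ so large that (11) always applies. In the Cramér case, take $\Psi$ from Lemma 3, and choose $R$ so that $u=r^2$ and $\Psi\ge2b/\rho'^2$ whenever $\|\delta\|>R$. Fix $m,\Gamma$ for this $R$. Let $\bar\Psi$ be the maximum of $\Psi$ on $\{\|\delta\|\le2^mR\}$, put $\alpha=1/(2\bar\Psi)$, and define

$$S_n=u_n\big(1+\alpha\pi_{n+m}\Psi(\mathbf x_n)\big).$$

Write $\pi=\pi_{n+m}$, and recall that $(\pi_n)$ is nonincreasing.

If $\|\mathbf x_n-\mathbf y\|\le R$, then Lemma 1 gives $\Psi(\mathbf x_{n+m})\le\bar\Psi$. By (11),

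$$\mathbb E_nS_{n+m}\le(1+\pi/2)(1-\pi)u_n\le(1-\pi/2)S_n.$$

Otherwise, Lemma 3 gives $\mathbb E_n\Psi(\mathbf x_{n+m})\le(1-\rho')\Psi(\mathbf x_n)+b/\rho'\le(1-\rho'/2)\Psi(\mathbf x_n)$. Since $u_n=r^2$ and $\Psi\ge1$,

$$\mathbb E_nS_{n+m}\le\Big(1-\frac{\rho'}2\frac{\alpha\pi\Psi(\mathbf x_n)}{1+\alpha\pi\Psi(\mathbf x_n)}\Big)S_n\le\Big(1-\frac{\rho'\alpha\pi}4\Big)S_n.$$

In both cases the factor is at most $e^{-c\pi}$. Iterate, and use that $\mathbb Eu_n$ is nonincreasing and $m\sum_{1\le l\le n/m}\pi_{lm}\ge\sum_{i<n}\pi_i-m$. This gives

$$\mathbb Eu_n\le Cu_0\exp\Big(-c\sum_{i<n}\pi_i\Big).$$

By Lemma 2 and compactness, $u_0\le C\zeta^2(\hat p_0,q)$ on bounded sets. Also $\mathrm{dist}(\cdot,\mathcal Y)\le C\sqrt{u\Psi}$ and $\sup_n\mathbb E\Psi(\mathbf x_n)\le C$. Cauchy–Schwarz now proves (5). If the series diverges, then $u_n\to0$ almost surely, and (10) completes the proof. ∎

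### Proof of Proposition 2

Take $d=N=1$, $\mathcal X=[-7,7]$, $y_1=0$, $X_0^1=6$, $f(x)=x$ and $A=\mathrm{id}$. Let $\phi(t)=g(t-3)+g(t+3)$, where $g\ne0$ is a smooth even bump supported in $[-1,1]$. The kernel is $\kappa(x-y)$, with

$$\kappa(t)=2G(t)+G(t-6)+G(t+6),\qquad G=g*g.$$

It defines a metric because $\mathcal F\phi\ne0$ almost everywhere. Condition 2 holds because $\kappa''(0)<0$.

With $\xi=\beta U$, the update before projection is $x\mapsto x-\eta[\kappa'(\xi)-\kappa'(x+\xi)]$. For $\xi=0$, it fixes $6$ with derivative $1+\eta G''(0)$. This lies in $[\frac12,1)$, since $0<-2G''(0)\le B^2$.

Hence a small closed interval around $6$ is mapped into its interior. By continuity, it remains invariant for $|\xi|\le r_1$, for some $r_1>0$. On this interval $\zeta\ge c$, so

$$\mathbb E\zeta(\hat p_n,q)\ge c\prod_{i<n}\big(1-e^{-r_1^2/(2\beta_i^2)}\big).$$

The factors are bounded away from zero, which gives the claim. ∎

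### Lemmas for Theorem 2

Assume Condition 3. It implies $V(x)\ge c|x|^2-C$, and $x\cdot\nabla V(x)\ge c|x|^2$ for large $|x|$. We write $K_\omega$ for quantities of the form $Ce^{C|\omega|}$, and we use the following published result.

**Lemma 4** (Eberle, 2016). *If $\nabla V$ is Lipschitz and $(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge c|x-y|^2$ whenever $|x-y|$ is large enough, then there are $C,\lambda>0$ with $\mathrm{Lip}(P_tg)\le Ce^{-\lambda t}\mathrm{Lip}(g)$ for all Lipschitz $g$ and $t\ge0$.*

**Lemma 5.** *Let $\psi$ be $\psi_\vartheta$ or $\mathcal L\psi_\vartheta$. On a fixed tube, $P_t\psi$ is holomorphic and $|\nabla P_t\psi|\le K_\omega e^{-\lambda t}$. On $\mathbb R^d$, $\nabla P_t\psi$ vanishes at infinity, and*

$$|P_t\psi(x)|\le K_\omega e^{-\lambda t}(1+|x|),\qquad\int_0^\infty|P_t\psi(x)|\,dt\le K_\omega.\tag{12}$$

*Proof.* On the tube of Condition 3, $|\psi(z)|+|\nabla\psi(z)|\le K_\omega e^{-|\mathrm{Re}\,z|^2/2}$.

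For $t\le1$, solve the equation for $Z$ pathwise from a complex starting point. Since $|\mathrm{Im}\nabla V(z)|\le C|\mathrm{Im}\,z|$, solutions starting in a smaller tube stay in the original one. They depend holomorphically on the starting point, with bounded derivative. This proves the gradient bound for $t\le1$.

For $t\ge1$, put $g=P_{t-1}\psi$. For real $x,h$, apply Girsanov's theorem to $Z_s^x+(1-s)h$, $0\le s\le1$. It gives

$$P_1g(x+h)-P_1g(x)=\mathbb E\Big[\big(g(Z_1^x)-P_1g(x)\big)\,e^{\int_0^1\xi_s\cdot d\mathsf W_s-\frac12\int_0^1\xi_s\cdot\xi_s\,ds}\Big],$$

where $\sqrt2\,\xi_s=h+\nabla V(Z_s^x)-\nabla V(Z_s^x+(1-s)h)$. For complex $|h|<r_0$, $\xi_s$ is bounded and holomorphic in $h$. The exponential is therefore holomorphic and bounded in $L^2$.

Comparison with the noiseless equation gives $\mathrm{Var}\,g(Z_1^x)\le C\,\mathrm{Lip}(g)^2$. So the right side is holomorphic in $h$ and bounded by $C\,\mathrm{Lip}(g)$, uniformly in $x$. These local extensions agree on overlaps. Cauchy's estimate and Lemma 4 give the gradient bound.

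For real $x$, we have $|\nabla P_t\psi(x)|\le e^{Ct}\mathbb E|\nabla\psi(Z_t^x)|$ and $|Z_t^x-Z_t^0|\ge e^{-Ct}|x|$. This proves the decay at infinity.

The first bound in (12) follows from the gradient bound and $\int P_t\psi\,dq=0$. For the second, note that $\mathcal L|x|^{-1}\ge c|x|^{-1}$ outside a large ball. If $\tau$ is the hitting time of that ball, Dynkin's formula gives $\mathbb E\int_0^\tau|Z_t|^{-1}dt\le C$. By the strong Markov property,

$$\int_0^\infty|P_t\psi(x)|dt\le\mathbb E\int_0^\tau|\psi(Z_t^x)|dt+\sup_{y\text{ in the ball}}\int_0^\infty|P_t\psi(y)|dt\le K_\omega.\qquad∎$$

**Lemma 6.** *The kernel (6) defines a metric GSPM satisfying (K) and Condition 1. The quantity $\mathcal D(p)=-\int\mathcal Lw_p\,dp$ is nonnegative. The field $\nabla w_p$ vanishes at infinity, is holomorphic on a fixed tube, and is bounded there by $C\min\{1,\sqrt{\mathcal D(p)}\}$. For every $T\ge0$,*

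$$\zeta^2(p,q)\le(2+T)^2\,\mathcal D(p)+Ce^{-2\lambda T}\Big(1+\int|x|\,dp\Big)^2.\tag{13}$$

*Proof.* For $\theta=(\vartheta,s)$ with $s>0$, let $g_\theta=\int_0^\infty\cos(st)\,a(t)P_t\psi_\vartheta\,dt$. Integration by parts gives

$$s\,g_\theta=-\int_0^\infty\sin(st)\big(a'P_t\psi_\vartheta+aP_t\mathcal L\psi_\vartheta\big)dt.$$

By Lemma 5 and Cauchy's estimates, $f_\theta=(1+s)g_\theta/K_\omega$ and its first two derivatives are bounded by $1$, for a suitable $K_\omega$. Plancherel's theorem for the cosine transform gives

$$k(x,y)=\int f_\theta(x)f_\theta(y)\,\nu(d\theta),\qquad\nu(d\theta)=\frac{2K_\omega^2}{\pi(1+s)^2}\,\mathbb P(d\vartheta)\,ds.$$

The measure $\nu$ is finite, and we let $d\theta$ be its normalization. Take for $\phi_\sigma$ a smooth even density supported in $[-1,1]$, and set $Ah=c_0\langle\chi,h\rangle\chi$ with $\chi(t)=t\mathbf 1_{\{|t|\le2\}}$. Since $\langle\chi,\phi_\sigma(\cdot-f)\rangle=f$ for $|f|\le1$, a suitable $c_0>0$ reproduces $k$. Both (K) and Condition 1 follow.

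Suppose $\zeta(p,p')=0$. Letting $t\downarrow0$ in (6) shows that $\int\psi_\vartheta\,d(p-p')=0$ for all $\vartheta$. By Fourier uniqueness, $e^{-|x|^2}(p-p')$ is a multiple of $e^{-|x|^2}q$. Thus $p-p'$ is a multiple of $q$ with mass zero, and $p=p'$.

Let $e_t^2=\mathbb E_\vartheta(\int P_t\psi_\vartheta\,dp)^2\le4$, so that $\zeta^2(p,q)=\int a^2e_t^2\,dt$. Using $\partial_tP_t\psi=\mathcal LP_t\psi$, with interchanges justified by Lemma 5,

$$\mathcal D(p)=-\frac12\int_0^\infty a^2\,\partial_t(e_t^2)\,dt=\frac{e_0^2}8+\int_0^\infty aa'e_t^2\,dt.$$

Here $a/a'=(1+t)(2+t)$. Splitting the integral for $\zeta^2$ at $T$ and using (12) proves (13).

On the tube, $|\nabla w_p|\le C\int a^2e^{-\lambda t}e_t\,dt$. This is at most $C$, and it is at most $C\sqrt{\mathcal D(p)}$ by Cauchy–Schwarz. Holomorphy and decay at infinity follow from Lemma 5 by dominated convergence. ∎

The last lemma shows that one noisy step creates finite differential entropy, which we denote by $\mathsf h$.

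**Lemma 7.** *Let $g=\nabla w\not\equiv0$ be bounded and holomorphic on a tube, and vanish at infinity on $\mathbb R^d$. For each $\beta>0$ there is $C$ such that $\mathsf h(g(x+\beta U))\ge-Ce^{C|x|}$ for all $x$.*

*Proof.* We first show that $J=\det\nabla^2w\not\equiv0$, by the classical flat-fiber argument (Hartman and Nirenberg, 1959). Suppose that the maximal rank of $\nabla^2w$ is less than $d$. Near a point $y$ of maximal rank, the image of $g$ is a manifold $S$. By symmetry of the Hessian, the tangent space of the fiber through $y$ is everywhere equal to $(T_{g(y)}S)^\perp$.

The fiber therefore contains a segment through $y$. By analyticity, $g$ is constant on the whole line, so $g(y)=0$. Points of maximal rank form an open set, hence $g\equiv0$, a contradiction.

Next, choose $r,M$ such that $J$ is holomorphic and $|J|\le M$ near $\{\max_l|\mathrm{Im}\,z_l|\le r\}$. Choose a real $\alpha$ with $J(\alpha+\mathrm i\frac r2\mathbf 1)\ne0$. The function $\log(|J|/M)$ is nonpositive and subharmonic in each variable. Apply the Poisson inequality for the strip $0<\mathrm{Im}\,z_l<r$ in each variable, discarding the upper edge:

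$$-\infty<\log\frac{|J(\alpha+\mathrm i\frac r2\mathbf 1)|}M\le\int_{\mathbb R^d}\log\frac{|J(y)|}M\prod_l\frac{dy_l}{2r\cosh(\pi(y_l-\alpha_l)/r)}.$$

The density of $Y=x+\beta U$ is at most $Ce^{C|x|}$ times this product weight. Hence $\mathbb E\big|\log|J(Y)|\big|\le Ce^{C|x|}$.

The Hessian is bounded and Lipschitz, so $g(y')\ne g(y)$ whenever $0<|y'-y|<c|J(y)|$. Let $\ell(y)\ge0$ be the least integer with $\sqrt d\,2^{-\ell(y)}<c|J(y)|$, and put $Q=(\ell(Y),\lfloor2^{\ell(Y)}Y\rfloor)\in\mathbb Z^{d+1}$. Then $g$ is injective on each level set of $Q$. By Gibbs' inequality, the Shannon entropy of $Q$ satisfies

$$\mathsf H(Q)\le C+2\sum_l\mathbb E\log(1+|Q_l|)\le Ce^{C|x|}.$$

Finally, by the change of variables formula,

$$\mathsf h(g(Y))\ge\mathsf h(g(Y)\mid Q)=\mathsf h(Y)-\mathsf H(Q)+\mathbb E\log|J(Y)|\ge-Ce^{C|x|}.\qquad∎$$

### Proof of Theorem 2

The claims about the kernel are in Lemma 6. Write $w=w_{p_n}$, $\zeta_n=\zeta(p_n,q)$, $\mathcal D_n=\mathcal D(p_n)$ and $Y_n=X_n+\beta_nU_n$. By Lemma 6 and Cauchy's estimates, the derivatives of $w$ of orders one to four are bounded by $C\min\{1,\sqrt{\mathcal D_n}\}$. For (a) and (b) we may assume $\nabla w_{p_0}\not\equiv0$, since otherwise $p_n=q$ for all $n$.

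**Near-monotonicity.** Expand the squared norm defining $\zeta_{n+1}^2$. For small $\eta$,

$$\zeta_{n+1}^2-\zeta_n^2\le-2\eta\,\mathbb E[\nabla w(X_n)\cdot\nabla w(Y_n)]+C\eta^2\mathbb E|\nabla w(Y_n)|^2\le\eta\,\mathbb E|\nabla w(Y_n)-\nabla w(X_n)|^2\le C\beta_n^2\zeta_n^2.$$

The sum of $\beta_i^2$ over $n/2\le i\le n$ is bounded, so $\zeta_n^2\le C\zeta_i^2$ in this range. The steps are bounded, so $\mathbb E|X_i|^2\le Cn^2$ for $i\le n$. Taking $T=2\lambda^{-1}\log n$ in (13) and averaging over $i$ gives, for $n\ge2$,

$$\zeta_n^2\le\frac{C\log^2n}n\Big(1+\sum_{i=1}^n\mathcal D_i\Big).\tag{14}$$

**Entropy dissipation.** Let $E$ be an event determined by $X_0$, with $\mathbb P(E)=1-\varepsilon\ge\frac12$. Let $p_n^E$ be the law of $X_n$ given $E$, and define

$$\mathcal K_n=(1-\varepsilon)\mathrm{KL}(p_n^E\|q)+\mathbb E\big[(V(X_n)-\inf V)\mathbf 1_{E^c}\big]\ge0.$$

Up to a constant, this equals $\mathbb EV(X_n)-(1-\varepsilon)\mathsf h(p_n^E)$. The quadratic growth of $V$ and the Donsker–Varadhan inequality give $\mathbb E|X_n|^2\le C(1+\mathcal K_n)$.

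For small $\eta$ and fixed $U_n$, the update is a diffeomorphism. Since conditioning reduces entropy,

$$\mathsf h(p_{n+1}^E)\ge\mathsf h(p_n^E)+\mathbb E\big[\log\det(I-\eta\nabla^2w(Y_n))\mid E\big].$$

We have $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$ whenever $\|M\|_{op}\le\frac12$. Together with Taylor's formula for $V$, this gives

$$\mathcal K_{n+1}\le\mathcal K_n+\eta\,\mathbb E\big[\Delta w(Y_n)\mathbf 1_E-\nabla V(X_n)\cdot\nabla w(Y_n)\big]+C\eta^2\mathcal D_n.$$

Removing $\mathbf 1_E$ changes the expectation by at most $C\varepsilon\sqrt{\mathcal D_n}$. Replacing $Y_n$ by $X_n$ then changes it by at most $C\beta_n^2\sqrt{\mathcal D_n(1+\mathcal K_n)}$, because the terms linear in $U_n$ have mean zero. What remains is $-\mathcal D_n$. For $\eta\le\eta_0$, Young's inequality yields

$$1+\mathcal K_{n+1}\le(1+C\beta_n^4)(1+\mathcal K_n)-\frac\eta2\mathcal D_n+C\varepsilon^2.\tag{15}$$

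Since $\sum_n\beta_n^4<\infty$, we obtain, with $C$ independent of $E$,

$$\mathcal K_{n+1}+\sum_{i=1}^n\mathcal D_i\le C(1+\mathcal K_1+n\varepsilon^2).\tag{16}$$

**Part (a).** Take $E=\{|X_0|\le R\}$, so that $\varepsilon\le CR^{-2}$. Lemma 7 and the concavity of entropy give $\mathcal K_1\le Ce^{CR}$. By (14) and (16),

$$\zeta_n^2\le C\big(e^{CR}/n+R^{-4}\big)\log^2n.$$

Taking $R$ to be a small multiple of $\log n$ proves (a).

**Part (b).** Take $\varepsilon=0$. Then $\mathcal K_1<\infty$, by Lemma 7 if $p_0$ has bounded support, and by (15) if $\mathrm{KL}(p_0\|q)<\infty$. The rate follows from (14) and (16). The second moments stay bounded, so $(p_n)$ is tight. Every weak limit point is at GSPM distance zero from $q$, and hence equals $q$.

**Part (c).** Let $\mathcal K_n=\frac1N\mathrm{KL}(\mathrm{Law}(\mathbf x_n)\|q^{\otimes N})$. Then $\mathcal K_0=\mathrm{KL}(p_0\|q)$ and $\mathbb E\|\mathbf x_n\|^2\le C(1+\mathcal K_n)$.

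For fixed noise, the joint update has Jacobian $I-\eta(J_1+J_2)$. Here $J_1$ is block diagonal with blocks $\nabla^2w_{\hat p_n}(Y_n^i)$, and $J_2$ has blocks $\frac1ND\Phi(Y_n^i)^*D\Phi(X_n^l)$. The entries of $J_2$ are $O(1/N)$. Its trace, Frobenius norm and operator norm are therefore bounded uniformly in $N$.

The update is thus a diffeomorphism for $\eta\le\eta_0$. After dividing by $N$, the entropy computation gives (15), with $\mathbb E\mathcal D(\hat p_n)$ in place of $\mathcal D_n$ and $1/N$ in place of $\varepsilon^2$. The expansion leading to (14) holds with averages over particles, so (14) holds in expectation. Combining the two estimates proves (c). ∎
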